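# Convex polynomial programs of fixed degree can require linear semidefinite programs of size $\exp(cn^{2/5})$

Claude

*Autonomous unpublished manuscript*

**Abstract.**
We ask whether a convex nonlinear semidefinite program with polynomial data can be replaced by a linear semidefinite program of moderate size that works for every linear objective. We show that this can fail even for one scalar constraint over a box, and even if a fixed error per variable is allowed. For all large $n$ divisible by six, a random construction gives a sparse polynomial of degree six in $n$ variables whose Hessian is close to the identity on $[-1,1]^n$. Every linear matrix inequality with auxiliary variables that approximates its epigraph over this box within $\gamma n$ has order at least $\exp(cn^{2/5})$, where $\gamma,c>0$ do not depend on $n$. The same bound holds for a polynomial of degree 44 that is strongly convex on all of $\mathbf R^n$. The proof combines a sum of squares approximation of matrix functions with a pseudo-distribution on pairs of points whose two marginals are exactly uniform.

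**Key Words.**
Nonlinear semidefinite programming, convex polynomial, semidefinite representation, extension complexity, sum of squares

## 1 Introduction

The subject of this paper is the convex case of the nonlinear semidefinite programming (SDP) problem

$$\begin{array}{ll}\text{minimize}& f(x),\\ \text{subject to}& g(x)=0,\quad X(x)\succeq 0.\end{array}\tag{1.1}$$

Here $f$ is convex, $g$ is affine, and the symmetric matrix function $X$ is concave on $\Omega\equiv\{x\mid X(x)\succ0\}$. When all the data are affine, (1.1) is a linear SDP.

Yamakawa and Yamashita [21] developed an interior point method for the nonlinear SDP, motivated by problems that cannot be reduced to the linear SDP. Their conditions on the data for bounded iterates [21, Theorem 4] concern the convex case above. In that case there is a competing approach: introduce auxiliary variables, describe the nonlinear functions by a linear matrix inequality (LMI), and call a linear SDP solver. Since an approximate description is enough in practice, one may ask whether convex polynomial data ever need a nonlinear method.

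We study this question for the box constrained problems

$$\text{minimize}\quad f(x)-c^\top x\qquad\text{subject to}\quad x\in Q\equiv[-1,1]^n,\tag{1.2}$$

where $f$ is fixed and the vector $c$ varies. Consider a set

$$\mathcal S=\{(x,\tau)\mid \mathcal M(x,\tau,u)\succeq0\ \text{ and }\ \mathcal L(x,\tau,u)=0\ \text{ for some }u\},$$

where $\mathcal L$ and $\mathcal M$ are affine and the values of $\mathcal M$ are symmetric matrices of order $r$. We call $\mathcal S$ a *$\gamma$-model of $f$ of order $r$* if the following two conditions hold.

(M1) For every $x\in Q$ there is $\tau\le f(x)+\gamma n$ with $(x,\tau)\in\mathcal S$.

(M2) If $(x,\tau)\in\mathcal S$ and $x\in Q$, then $\tau\ge f(x)-\gamma n$.

The coefficients are arbitrary real numbers, and the numbers of equations and auxiliary variables are not restricted. Our functions vary by an amount of order $n$ on $Q$, so $\gamma$ is a relative accuracy.

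Much is known about the existence of exact models. Helton and Nie [10, 11] showed that compact convex sets with nonempty interior, defined by sos-concave or strictly quasi-concave polynomials, have exact LMI descriptions with auxiliary variables. Nie [15] obtained related results for polynomial matrix inequalities, and Scheiderer [18] showed that blocks of order two suffice for a smooth boundary of positive curvature. Outside the sos-concave case, these results give no polynomial bound on the size, and Nie [15] asked for estimates of the relaxation order that is needed. Some convex semialgebraic sets have no exact description at all [17], and some hyperbolicity cones are among them [16].

Lower bounds on the size are scarce. The bound of Fawzi and Safey El Din [6] is the square root of the logarithm of an algebraic degree, so it is at most polynomial in $n$ for (1.2) with data of fixed degree. The counting argument of Briët, Dadush and Pokutta [4] needs a doubly exponential family of sets. Lee, Raghavendra and Steurer [13] proved superpolynomial bounds for the cut and related polytopes, and for the approximation of constraint satisfaction problems. These problems are NP-hard. We know of no earlier superpolynomial bound for a convex polynomial of fixed degree.

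Our aim is to prove such a bound. Fix $\varepsilon\in(0,1)$. For every large $n$ divisible by six, we obtain polynomials $f_0$ and $f_1$ with $O(n)$ monomials and the following properties.

(i) The polynomial $f_0$ has degree six, and $(1-\varepsilon)I\preceq\nabla^2f_0\preceq(1+\varepsilon)I$ on $Q$;

(ii) The polynomial $f_1$ has degree 44, and $\nabla^2f_1\succeq(1-\varepsilon)I$ on $\mathbf R^n$;

(iii) Every $\gamma$-model of $f_0$ or of $f_1$ has order at least $\exp(c_0n^{2/5})$, where $\gamma,c_0>0$ depend only on $\varepsilon$.

By (i), the projected gradient method solves (1.2) for $f_0$ to any fixed relative accuracy in $O(n)$ operations. By (iii), no linear SDP model of polynomial size reaches the accuracy $\gamma$. The construction is probabilistic, and the constants $\gamma$ and $c_0$ that it yields are very small.

The closest earlier work is [13]. From it we take the plan of replacing the factors of a positive semidefinite factorization by squares of low degree and testing them against a pseudo-distribution. The argument of [13] relies on objective functions that involve only a small subset of the variables, and (1.2) has no such structure. We use two other ingredients. The first is a recursion that gives the squares with an exponentially small error after a little noise is applied. The second is a pseudo-distribution on pairs of nearby points, with exactly uniform marginals, under which a Lipschitz map appears not to be Lipschitz. Other borrowed tools are credited where they are used.

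Section 2 collects two preliminary facts. Section 3 derives a general lower bound from what we call a pseudo-coupling. Section 4 constructs the polynomials and the pseudo-coupling, and proves the main result, Theorem 4. Section 5 returns to (1.1), and Section 6 lists open questions.

We write $\mathbf S^r$ for the real symmetric matrices of order $r$, with $\langle A,B\rangle\equiv\mathrm{tr}(AB)$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We put $[m]\equiv\{1,\dots,m\}$ and $a^S\equiv\prod_{i\in S}a_i$. The symbol $\triangle$ denotes the symmetric difference, and $\mathrm{sgn}\,0\equiv1$. For a differentiable function $f$, let

$$D_f(x,x')\equiv f(x)-f(x')-\nabla f(x')^\top(x-x').$$

## 2 Preliminaries

We first convert a model into a factorization with bounded factors. We then recall the noise operator on the discrete cube and approximate it by polynomials of low degree.

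### 2.1 Models and factorizations

The next statement combines the factorization theorem of Gouveia, Parrilo and Thomas [8] with a rescaling of the kind used in [4].

**Proposition 1** *Let $f$ be differentiable and convex on $Q$, and suppose that it has a $\gamma$-model of order $r_0$. Let $x(a)$ and $x^\circ(b)$ be finite families of points of $Q$, and let $\kappa>0$ be an upper bound for*

$$M(a,b)\equiv D_f(x(a),x^\circ(b))+2\gamma n.$$

*Put $r\equiv r_0+2n+2$. Then $M(a,b)=\kappa r\langle A(a),B(b)\rangle$ for some $A(a),B(b)\in\mathbf S^r$ with $0\preceq A(a),B(b)\preceq I$.*

Proof. Add a variable $\tau'$ to the model, and append the scalar blocks $\tau'-\tau$, $1\pm x_i$ and $1$ to its LMI. Denote the enlarged matrix by $\mathcal M(w)$, where $w=(x,\tau,\tau',u)$. By (M1), for each $a$ there is a feasible point $w_a$ with $x=x(a)$ and $\tau'=f(x(a))+\gamma n$. By (M2) and convexity, the affine function

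$$\ell_b(w)\equiv\tau'-f(x^\circ(b))-\nabla f(x^\circ(b))^\top(x-x^\circ(b))+\gamma n$$

is nonnegative on the feasible set. Moreover, $\ell_b(w_a)=M(a,b)$.

Restrict $w$ to the affine hull of the points $w_a$, on which the equations hold. There every $\mathcal M(w)$ vanishes on the common kernel of the matrices $\mathcal M(w_a)$, so we may pass to the orthogonal complement of that kernel. Let $\bar w$ maximize $\det\mathcal M$ on the convex hull of the points $w_a$. Then $\mathcal M(\bar w)\succ0$, and after a congruence we have $\mathcal M(\bar w)=I$. The optimality of $\bar w$ gives $\mathrm{tr}(\mathcal M(w_a)-I)\le0$, and hence $\mathcal M(w_a)\preceq rI$.

Since $\bar w$ is strictly feasible, SDP duality gives $\ell_b=\langle B_b,\mathcal M\rangle+\beta_b$ with $B_b\succeq0$ and $\beta_b\ge0$. The constant block allows us to absorb $\beta_b$ into $B_b$. Then $\mathrm{tr}B_b=\ell_b(\bar w)\le\kappa$. Take $A(a)=\mathcal M(w_a)/r$ and $B(b)=B_b/\kappa$, padded with zeros if necessary. □

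### 2.2 The noise operator and its properties

Let $\mathbf B\equiv\{-1,1\}^N$ carry the uniform probability measure, and let $\|\cdot\|_p$ be the corresponding $L^p$ norm. Every function on $\mathbf B$ has a unique expansion $F(a)=\sum_S\widehat F(S)a^S$. Its degree is the largest $|S|$ with $\widehat F(S)\neq0$. For $h\ge0$ the noise operator is

$$P_hF(a)\equiv\sum_Se^{-h|S|}\widehat F(S)a^S=\mathbf E\,F(a\xi).\tag{2.1}$$

Here $a\xi$ is the coordinatewise product, and the $\xi_i$ are independent signs with mean $e^{-h}$. Thus $P_h$ is an averaging operator, and $P_hP_{h'}=P_{h+h'}$.

We need an approximation in $L^4$, where simple truncation is not adequate. The proof below uses the case $p=4$ of Weissler's complex two-point inequality [20], and the conformal mapping method of Mendel and Naor [14] and Eskenazis and Ivanisvili [5].

**Proposition 2** *Let $F:\mathbf B\to[-1,1]$, let $0<h\le1$, and let $k$ be a positive integer. Then there is a real function $V$ of degree at most $k$ such that*

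$$\|P_hF-V\|_4\le\frac4h\exp\left(-\frac{kh^{3/2}}3\right).$$

Proof. For $\omega\in\mathbf C$ put $F_\omega(a)\equiv\sum_S\omega^{|S|}\widehat F(S)a^S$. For $\alpha,\beta\in\mathbf C$ and a uniform sign $s$,

$$\mathbf E|\alpha+\beta s|^4=|\alpha|^4+|\beta|^4+4|\bar\alpha\beta|^2+2\,\mathrm{Re}\big((\bar\alpha\beta)^2\big).$$

If $|1-\omega^2|\le2(1-|\omega|^2)$, this quantity does not increase when $\beta$ is replaced by $\omega\beta$. Applying this in one coordinate after another gives $\|F_\omega\|_4\le1$. For $\omega=\tanh u$, the condition reads $\cos(2\,\mathrm{Im}\,u)\ge1/2$. It therefore holds on the closure of

$$\mathcal D\equiv\{\tanh u\mid |\mathrm{Im}\,u|<\pi/6\}.$$

The domain $\mathcal D$ is an intersection of two discs, it lies in the unit disc, and its boundary passes through $\pm1$ and $\pm i/\sqrt3$. By convexity, the boundary has length at most $2\pi$, and its distance from $\rho\equiv e^{-h}$ is at least $(1-\rho)/2\ge h/4$.

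The function $\psi(\omega)\equiv\tanh(\frac32\,\mathrm{artanh}\,\omega)$ maps $\mathcal D$ conformally onto the unit disc. It extends continuously to the boundary, and $\psi(0)=0$. With $q\equiv\tanh(h/2)^{3/2}\ge(h/3)^{3/2}$, we have

$$\psi(\rho)=\frac{1-q}{1+q}\le e^{-2q}\le\exp(-h^{3/2}/3).$$

Consequently the function

$$E\equiv\frac1{2\pi i}\oint_{\partial\mathcal D}\left(\frac{\psi(\rho)}{\psi(\omega)}\right)^k\frac{F_\omega}{\omega-\rho}\,d\omega$$

satisfies $\|E\|_4\le(4/h)\exp(-kh^{3/2}/3)$. The residue at $\rho$ is $P_hF$. The residue at $0$ is a linear combination of the first $k$ Taylor coefficients of $\omega\mapsto F_\omega$, so it has degree less than $k$. Hence the real part of $P_hF-E$ is the required function. □

## 3 A lower bound based on pseudo-couplings

This section gives the general framework of the proof. We begin by showing that a bounded positive semidefinite matrix function is very close to a sum of squares of low degree once noise has been applied. For $\theta\in(0,1]$ put

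$$\epsilon_k\equiv\exp(-\theta^{3/2}k^{2/5}/10).$$

**Lemma 1** *There is $k_0(\theta)$ such that the following holds for all $k\ge k_0(\theta)$, $N$ and $r$. If $A:\mathbf B\to\mathbf S^r$ satisfies $0\preceq A\preceq I$, then there are finitely many $V_\alpha:\mathbf B\to\mathbf S^r$ of degree at most $k$ such that every entry of $P_\theta A-\sum_\alpha V_\alpha^2$ has $L^2$ norm at most $r\epsilon_k$.*

Proof. Let $L\equiv\lceil k^{2/5}\rceil$ and $h\equiv\theta/L$. Starting from $A_0\equiv A$, define

$$U_i\equiv P_hA_i,\qquad A_{i+1}\equiv4(U_i-U_i^2).$$

Since $s\mapsto4s(1-s)$ maps $[0,1]$ into itself, all these matrices lie between $0$ and $I$. Iterating the identity $P_hA_i=U_i^2+A_{i+1}/4$, we obtain

$$P_\theta A=\sum_{i=0}^{L-1}4^{-i}P_{(L-1-i)h}(U_i^2)+4^{-L}A_L.\tag{3.1}$$

Apply Proposition 2 to the entries of $A_i$. This gives a symmetric matrix function $V_i$ of degree at most $k$ such that each entry of $U_i-V_i$ has $L^4$ norm at most

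$$\epsilon'\equiv(4L/\theta)\exp(-\theta^{3/2}k^{2/5}/9).$$

Here we used $L\le2k^{2/5}$. For large $k$ we have $\epsilon'\le1$. By Hölder's inequality, every entry of

$$U_i^2-V_i^2=(U_i-V_i)U_i+V_i(U_i-V_i)$$

then has $L^2$ norm at most $3r\epsilon'$.

Replace $U_i$ by $V_i$ in (3.1) and drop the last term. Each entry changes by at most $4r\epsilon'+4^{-L}$ in $L^2$, which is at most $r\epsilon_k$ for large $k$. Finally, (2.1) shows that $P_s(V_i^2)$ is a convex combination of the squares $V_i(a\xi)^2$, and each function $a\mapsto V_i(a\xi)$ has degree at most $k$. □

We now define the objects against which a factorization is tested. A *pseudo-coupling of order $k$* is a linear functional $\widetilde{\mathbf E}$ on the real functions of total degree at most $4k$ on $\mathbf B\times\mathbf B$, with the following properties.

(C1) $\widetilde{\mathbf E}[F(a,b)^2]\ge0$ whenever $F$ has total degree at most $2k$.

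(C2) $\widetilde{\mathbf E}[F(a)]=\widetilde{\mathbf E}[F(b)]=\mathbf E F$ whenever $F:\mathbf B\to\mathbf R$ has degree at most $4k$.

We write $\widetilde{\mathbf E}_\theta[F]$ for the value obtained by applying $P_\theta$ in each of the two arguments and then $\widetilde{\mathbf E}$.

**Theorem 1** *Let $\widetilde{\mathbf E}$ be a pseudo-coupling of order $k\ge k_0(\theta)$. Let $A,B:\mathbf B\to\mathbf S^r$ satisfy $0\preceq A,B\preceq I$. Suppose that $\langle A(a),B(b)\rangle$ has degree at most $2k$ in each of $a$ and $b$. Then*

$$\widetilde{\mathbf E}_\theta[\langle A(a),B(b)\rangle]\ge-3r^4\epsilon_k.$$

Proof. Let $\Pi$ be the orthogonal projection onto the functions of degree at most $2k$. For arbitrary $F,F':\mathbf B\to\mathbf R$, put

$$\mathcal E(F,F')\equiv\widetilde{\mathbf E}[(\Pi F)(a)(\Pi F')(b)].$$

Property (C1) gives the Cauchy–Schwarz inequality for $\widetilde{\mathbf E}$. Together with (C2), it yields

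$$|\mathcal E(F,F')|\le\|F\|_2\|F'\|_2.\tag{3.2}$$

By the assumption on the degree, applying $\Pi$ in both arguments does not change $\langle P_\theta A(a),P_\theta B(b)\rangle$. Thus

$$\widetilde{\mathbf E}_\theta[\langle A(a),B(b)\rangle]=\sum_{i,j}\mathcal E(P_\theta A_{ij},P_\theta B_{ij}).\tag{3.3}$$

Let $A'=\sum_\alpha V_\alpha^2$ and $B'=\sum_\beta W_\beta^2$ be the approximations from Lemma 1. By (C1),

$$\sum_{i,j}\mathcal E(A'_{ij},B'_{ij})=\sum_{\alpha,\beta}\widetilde{\mathbf E}\big[\|V_\alpha(a)W_\beta(b)\|_F^2\big]\ge0.$$

By (3.2), this sum differs from (3.3) by at most $r^2(2r\epsilon_k+r^2\epsilon_k^2)\le3r^4\epsilon_k$. □

In view of Proposition 1, it remains to find a convex polynomial $f$ and a pseudo-coupling under which $D_f$ has a negative value of order $n$.

## 4 Finding a convex polynomial with no small model

We perturb $\|x\|^2/2$ by a sparse random form of degree six. The idea that a small random perturbation preserves convexity while escaping sums of squares goes back to Blekherman [3]. We first establish convexity, then construct the pseudo-coupling, and finally evaluate it.

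### 4.1 The polynomials and their properties

Let $n=6m$, and let $\Delta\ge3$ be an integer. Divide the indices of the variables into six parts $\mathcal V_0,\dots,\mathcal V_5$, each a copy of $[m]$. We call the indices *vertices*. For $l\in[\Delta]$ and $p\in[5]$, choose a permutation $\pi_{l,p}$ of $[m]$.

An *edge* is a pair $e=(j,l)\in[m]\times[\Delta]$. Its vertices are $e_0\equiv j\in\mathcal V_0$ and $e_p\equiv\pi_{l,p}(j)\in\mathcal V_p$. Every vertex belongs to exactly $\Delta$ edges. Choose also a sign $\sigma_e$ for each edge. With $x_e\equiv(x_{e_0},\dots,x_{e_5})$, define

$$T(x)\equiv\frac1{\sqrt\Delta}\sum_e\sigma_e\prod_{p=0}^5x_{e_p},\qquad \Phi(x)\equiv\frac1\Delta\sum_e\|x_e\|^{44}.$$

The *star* $j$ consists of the $\Delta$ edges $(j,l)$. It has $5\Delta$ *slots* $(e,p)$ with $p\in[5]$, and the slot $(e,p)$ is occupied by the vertex $e_p$. A star is *regular* if its slots are occupied by distinct vertices. Given a set $J$ of stars, a slot of one of them is *shared in $J$* if its vertex also occupies another slot of a star in $J$, possibly of the same star.

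**Lemma 2** *For each $\Delta\ge3$ there is $\delta>0$ such that, for all large $m$, independent uniform choices of the permutations and signs have the following properties with probability at least $1/2$.*

(a) *If $1\le|J|\le\delta m$, then fewer than $3|J|$ slots are shared in $J$.*

(b) *All but at most $25\Delta^2$ stars are regular.*

(c) *$|v^\top\nabla^2T(x)v|\le130\log\Delta\,\|v\|^2$ for all $x\in Q$ and $v\in\mathbf R^n$.*

Proof. (a) Fix $J$ with $|J|=s\le m/(2\Delta)$, and reveal the vertices in its slots one at a time. At each step, the conditional probability of repeating an earlier vertex is at most $2\Delta s/m$. The number of shared slots is at most twice the number of repetitions. Hence the probability that some $J$ of size $s$ violates (a) is at most

$$\binom ms2^{5\Delta s}\left(\frac{2\Delta s}m\right)^{3s/2}\le\left(\mathrm e\,2^{5\Delta}(2\Delta)^{3/2}\sqrt{s/m}\right)^s.$$

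For small $\delta$, the sum over $1\le s\le\delta m$ is at most $1/9$.

(b) The expected number of irregular stars is at most $5\Delta^2/2$. By Markov's inequality, (b) fails with probability at most $1/10$.

(c) We follow the discrepancy method of [7] and [2], uniformly in $x$. Fix distinct $p,p'\in\{0,\dots,5\}$. For nonempty sets $U\subset\mathcal V_p$ and $V\subset\mathcal V_{p'}$, let $E(U,V)$ be the number of edges that meet both, and put $\lambda\equiv\sqrt{\Delta|U||V|}$. We claim that, with probability tending to one,

$$E(U,V)\le8\max\{\lambda,\lambda^2/m\}\quad\text{for all }U,V.\tag{4.1}$$

If $\max\{|U|,|V|\}>\lambda$, this follows from $E(U,V)\le\Delta\min\{|U|,|V|\}$. So assume that $|U|,|V|\le\lambda$. The edges form $\Delta$ independent uniform matchings between the two parts, and therefore

$$\Pr[E(U,V)\ge s]\le\binom{\Delta|U|}s\left(\frac{|V|}m\right)^s\le\left(\frac{\mathrm e\lambda^2}{ms}\right)^s$$

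for every positive integer $s$.

- If $\lambda\le m$, there are at most $(\mathrm em/\lambda)^{2\lambda}$ pairs with the given cardinalities. Each fails with probability at most $(\lambda/(\mathrm em))^{8\lambda}$. The product of these bounds is at most $(\mathrm em)^{-6}$, and there are at most $m^2$ choices of cardinalities.
- If $\lambda>m$, each of the at most $4^m$ pairs fails with probability at most $\mathrm e^{-8m}$.

This proves the claim.

Fix permutations satisfying (4.1) for all $p\ne p'$. Let $C(x)$ be the $(p,p')$ block of $\sqrt\Delta\,\nabla^2T(x)$. It is multi-affine in the variables of the other four parts, so its norm on $Q$ is largest when these variables are signs. For such $x$, the number $\mathbf 1_U^\top C(x)\mathbf 1_V$ is a sum of $E(U,V)$ independent uniform signs. By Hoeffding's inequality, its absolute value exceeds $4\sqrt{mE(U,V)}$ with probability at most $2\mathrm e^{-8m}$. There are at most $2^{6m}$ choices of $U$, $V$ and the signs. Thus, with probability tending to one, all of them satisfy

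$$|\mathbf 1_U^\top C(x)\mathbf 1_V|\le\min\{E(U,V),4\sqrt{mE(U,V)}\}\le12\sqrt{\Delta|U||V|}.\tag{4.2}$$

Let $u$ and $v$ be nonnegative unit vectors, and put $U_s\equiv\{i\mid u_i>s\}$ and $V_s\equiv\{i\mid v_i>s\}$. Then

$$u^\top C(x)v=\int_0^\infty\!\!\int_0^\infty\mathbf 1_{U_s}^\top C(x)\mathbf 1_{V_{s'}}\,ds\,ds',\qquad\int_0^\infty s|U_s|\,ds=\int_0^\infty s|V_s|\,ds=\frac12.$$

The integrand is at most $\Delta\min\{|U_s|,|V_{s'}|\}$ in absolute value. So each of the regions $s'<s/\Delta$ and $s<s'/\Delta$ contributes at most $1/2$. On the remaining region, (4.2) bounds the integrand by

$$6\sqrt\Delta\left(\frac s{s'}|U_s|+\frac{s'}s|V_{s'}|\right),$$

whose integral is $12\sqrt\Delta\log\Delta$. Splitting arbitrary vectors into positive and negative parts, we see that $C(x)$ has operator norm at most $2(1+12\sqrt\Delta\log\Delta)\le26\sqrt\Delta\log\Delta$. The diagonal blocks of $\nabla^2T$ vanish, and every block row has five other blocks. This gives (c). □

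From now on we fix permutations and signs as in Lemma 2. For $\varepsilon\in(0,1)$, put

$$\Lambda\equiv130\,\varepsilon^{-1}\Delta^{1/21}\log\Delta,\qquad f_0(x)\equiv\frac12\|x\|^2+\frac1\Lambda T(x),\qquad f_1\equiv f_0+\Phi.\tag{4.3}$$

The Hessian of $u\mapsto\|u\|^{44}$ lies between $44\|u\|^{42}I$ and $44\cdot43\|u\|^{42}I$. On $[-1,1]^6$ it is therefore at most $C_1I$, where $C_1\equiv44\cdot43\cdot6^{21}$.

**Theorem 2** *On $Q$ we have $(1-\varepsilon)I\preceq\nabla^2f_0\preceq(1+\varepsilon)I$ and $\nabla^2f_1\preceq(2+C_1)I$. On $\mathbf R^n$ we have $\nabla^2f_1\succeq(1-\varepsilon)I$.*

Proof. The statements on $Q$ follow from Lemma 2 (c) and the identity $\sum_e\|v_e\|^2=\Delta\|v\|^2$.

Let $x\in\mathbf R^n$ and $R\equiv\Delta^{1/84}$, and let $x'$ be the projection of $x$ onto $[-R,R]^n$. Since $\nabla^2T$ is homogeneous of degree four, $|v^\top\nabla^2T(x')v|\le\varepsilon\Lambda\|v\|^2$.

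An edge contributes to $v^\top(\nabla^2T(x)-\nabla^2T(x'))v$ only if $\|x_e\|>R$. Since $R^{42}=\sqrt\Delta$, the absolute value of its contribution is then at most

$$10\Delta^{-1/2}\|x_e\|^4\|v_e\|^2\le10R^4\Delta^{-1}\|x_e\|^{42}\|v_e\|^2.$$

As $10R^4\le\Lambda$, we obtain $\Lambda^{-1}|v^\top\nabla^2T(x)v|\le\varepsilon\|v\|^2+v^\top\nabla^2\Phi(x)v$. This proves the last statement. □

### 4.2 A probability distribution for one star

The pseudo-coupling will be assembled from a true probability distribution on each star. In the next lemma, $\zeta_l$ records the slots of the $l$-th edge in which $a$ and $b$ differ. The variables $Y_l$ and $Y'_l$ stand for the signed products of $a$ and of $b$ over these five slots.

**Lemma 3** *There is an absolute constant $C_2$ with the following property. Let $0<t\le1/2$ and $t^{10}\Delta\ge C_2$. Then there is a distribution $\Gamma$ of sequences $(Y_l,\zeta_l)_{l\in[\Delta]}$ in $\{-1,1\}\times\{-1,1\}^5$ such that, with $Y'_l\equiv Y_l\zeta_l^{[5]}$, the following statements hold.*

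(a) *The $5\Delta$ signs $\zeta_{l,p}$ are independent, and each equals $-1$ with probability $t$.*

(b) *Conditionally on any two of the signs $\zeta_{l,p}$, each of the vectors $Y$ and $Y'$ is uniform on $\{-1,1\}^\Delta$.*

(c) *For every function $\varphi$ with values in $[-1,1]$,*

$$\left|\mathbf E_\Gamma\Big[\varphi\Big(\sum_lY_l\Big)\sum_lY'_l\Big]\right|\le\frac{\sqrt\Delta}8.$$

Proof. Start from the product distribution in which the $\zeta_{l,p}$ are as in (a), and $Y$ is uniform and independent of them. For $\zeta\in\{-1,1\}^5$ and $I\subset[5]$, put

$$\nu_\zeta\equiv|\{l\mid\zeta_l=\zeta\}|,\qquad w_\zeta\equiv\sum_{l:\,\zeta_l=\zeta}Y_l,\qquad W_I\equiv\sum_\zeta\zeta^Iw_\zeta=\sum_lY_l\zeta_l^I.$$

Let $\mathcal F$ denote the data consisting of $\nu$ and the residues of all the $w_\zeta$ modulo 64. Let $w^*$ be a conditionally independent copy of $w$ given $\mathcal F$, and define $W^*$ from $w^*$ in the same way. Let $\mathcal G$ be the event that all $|W_I|$ and all $|W^*_I|$ are at most $\min_\zeta\nu_\zeta$. Set

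$$\widetilde W_I\equiv\begin{cases}W^*_I&\text{if }|I|\ge3\text{ and }\mathcal G\text{ occurs},\\ W_I&\text{otherwise},\end{cases}\qquad\widetilde w_\zeta\equiv\frac1{32}\sum_I\zeta^I\widetilde W_I.$$

Each $\widetilde W_I-W_I$ is divisible by 64, so $\widetilde w_\zeta-w_\zeta$ is an even integer. The definition of $\mathcal G$ ensures that $|\widetilde w_\zeta|\le\nu_\zeta$. We can therefore form a multiset with $(\nu_\zeta\pm\widetilde w_\zeta)/2$ copies of $(\pm1,\zeta)$. Let $\Gamma$ be the distribution of a uniformly random ordering of this multiset. For the resulting sequence, $\sum_lY_l\zeta_l^I=\widetilde W_I$.

(a) The distribution of an exchangeable sequence is determined by the distribution of its counts, and we have not changed $\nu$.

(b) We have $\widetilde W_I=W_I$ for $|I|\le2$. Also, exchanging $w$ and $w^*$ preserves their joint distribution with $\nu$, and it preserves $\mathcal G$. Hence $(\nu,(\widetilde W_I)_{|I|\ge3})$ has the same distribution as $(\nu,(W_I)_{|I|\ge3})$.

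Fix $p\ne p'$. The counts of the sequence $(Y_l,\zeta_{l,p},\zeta_{l,p'})_l$ are determined by $\nu$ and the $\widetilde W_I$ with $I\subset\{p,p'\}$. The counts of $(Y'_l,\zeta_{l,p},\zeta_{l,p'})_l$ are determined by $\nu$ and the $\widetilde W_{[5]\setminus I}$ with $I\subset\{p,p'\}$. Each of these two exchangeable sequences thus has the same distribution under $\Gamma$ as under the product distribution. This implies (b).

(c) We have $\widetilde W_\emptyset=W_\emptyset$ and $\mathbf EW_{[5]}^2=\Delta$. By conditional independence and the Cauchy–Schwarz inequality, the left side of (c) is at most

$$\sum_\zeta\mathbf E\big|\mathbf E[w_\zeta\mid\mathcal F]\big|+2\sqrt{\Delta\Pr[\mathcal G^c]}.\tag{4.4}$$

Given $\nu$, the $w_\zeta$ are independent sums of uniform signs. For a sum $S$ of $s\ge1$ such signs,

$$|\mathbf E[Se^{i\phi S}]|=s|\sin\phi||\cos\phi|^{s-1}.$$

For each of the 64 angles $\phi=2\pi j/64$, this is bounded uniformly in $s$. Fourier inversion modulo 64 now shows that the first term of (4.4) is bounded by an absolute constant.

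Finally, $\mathbf E\nu_\zeta\ge t^5\Delta$. By Chebyshev's inequality, each of the 96 events $\nu_\zeta<t^5\Delta/2$, $|W_I|>t^5\Delta/2$ and $|W^*_I|>t^5\Delta/2$ has probability at most $4/(t^{10}\Delta)$. Hence $\Pr[\mathcal G^c]\le384/C_2$, and (c) follows when $C_2$ is large. □

### 4.3 Construction of the pseudo-coupling

Let $\mathbf B=\{-1,1\}^{5m}$ be indexed by $\mathcal V_1\cup\dots\cup\mathcal V_5$. For $a\in\mathbf B$, put

$$\chi_e(a)\equiv\sigma_e\prod_{p=1}^5a_{e_p},\qquad G_j(a)\equiv\frac1{\sqrt\Delta}\sum_{l=1}^\Delta\chi_{(j,l)}(a).$$

Thus $T(y,a)=y^\top G(a)$, where $y$ denotes the variables of $\mathcal V_0$. Lemma 2 (c) shows that $G$ has Lipschitz constant $O(\log\Delta)$. Under the following functional, however, $a$ and $b$ are close while $G(a)$ and $G(b)$ are only weakly correlated.

The proof takes a mixture of the functionals that Grigoriev [9] and Schoenebeck [19] constructed for systems of parity equations. The way it combines pairwise independence with expansion is modeled on [1, 12].

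**Theorem 3** *Let $t$ satisfy the assumptions of Lemma 3, let $m$ be large, and put $k\equiv\lfloor\delta m/4\rfloor$. Then there is a pseudo-coupling of order $k$ with the following properties.*

(a) *$\widetilde{\mathbf E}[a_ib_i]=1-2t$ for every $i$.*

(b) *$|\widetilde{\mathbf E}[\varphi(G_j(a))G_j(b)]|\le1/8$ for every regular star $j$ and every $\varphi$ with values in $[-1,1]$.*

Proof. For a set $H$ of edges, let $\partial H$ be the set of vertices outside $\mathcal V_0$ that belong to an odd number of edges of $H$. Suppose that $|H|\le4k$. Then $H$ meets at most $|H|$ stars, so by Lemma 2 (a) at least $5|H|-3|H|$ of its slots are not shared. Therefore

$$|\partial H|\ge2|H|\qquad\text{if }|H|\le4k.\tag{4.5}$$

Call a set $S$ with $|S|\le4k$ *derivable* if $S=\partial H$ for some $H$ with $|H|\le4k$. Then $|H|\le2k$ by (4.5). Applying (4.5) to the symmetric difference of two candidates shows that $H$ is unique.

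Given arbitrary signs $Y=(Y_e)$, define a linear functional on the functions of degree at most $4k$ on $\mathbf B$ by

$$\mathcal R_Y[a^S]\equiv\begin{cases}\prod_{e\in H}\sigma_eY_e&\text{if }S=\partial H\text{ is derivable},\\0&\text{otherwise}.\end{cases}$$

For sets of size at most $2k$, write $S\sim S'$ if $S\triangle S'$ is derivable. This is an equivalence relation, because the symmetric difference of two sets of at most $2k$ edges has at most $4k$ edges. Choose a representative $S_0$ in each class. For $S$ and $S'$ in that class,

$$\mathcal R_Y[a^Sa^{S'}]=\mathcal R_Y[a^{S\triangle S_0}]\,\mathcal R_Y[a^{S'\triangle S_0}].$$

Hence the matrix $(\mathcal R_Y[a^Sa^{S'}])$ is block diagonal, with positive semidefinite blocks of rank one. It follows that $\mathcal R_Y[F^2]\ge0$ whenever $F$ has degree at most $2k$.

Now draw $z\in\mathbf B$ with independent coordinates, each equal to $-1$ with probability $t$. Let $\zeta^{(j)}$ be the array of the values of $z$ in the slots of star $j$. Given $z$, draw the vectors $(Y_{(j,l)})_l$ independently for different $j$, from the conditional distributions $\Gamma(\,\cdot\mid\zeta^{(j)})$. Define

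$$\widetilde{\mathbf E}[F(a,b)]\equiv\mathbf E_{z,Y}\,\mathcal R_Y[F(a,az)].$$

Property (C1) and statement (a) are immediate.

To prove (C2), we must show that $\widetilde{\mathbf E}[a^S]=\widetilde{\mathbf E}[b^S]=0$ for $1\le|S|\le4k$. This is clear if $S$ is not derivable. Otherwise let $S=\partial H$. Let $J$ be the set of stars that $H$ meets, and put $H_j\equiv\{l\mid(j,l)\in H\}$. Since $z^S=\prod_{e\in H}\prod_{p=1}^5z_{e_p}$, the two values are, up to sign,

$$\mathbf E_z\prod_{j\in J}\mathbf E_\Gamma\big[Y^{H_j}\mid\zeta^{(j)}\big]\qquad\text{and}\qquad\mathbf E_z\prod_{j\in J}\mathbf E_\Gamma\big[(Y')^{H_j}\mid\zeta^{(j)}\big].$$

By Lemma 2 (a), some star $j\in J$ has at most two slots that are shared in $J$. Average first over the coordinates of $z$ in its other slots. These coordinates are distinct and occur in no other factor. By Lemma 3 (a), the factor of star $j$ becomes a conditional expectation under $\Gamma$ given at most two slots. It vanishes by Lemma 3 (b). This proves (C2).

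For (b), expand $\varphi(G_j(a))G_j(az)$ in products of the functions $\chi_{(j,l)}(a)$. For large $m$ we have $5\Delta+5\le4k$, so $\mathcal R_Y$ replaces each $\chi_{(j,l)}(a)$ by $Y_{(j,l)}$. Since the star is regular, its variables $(Y,\zeta^{(j)})$ have the distribution $\Gamma$. Thus (b) follows from Lemma 3 (c). □

### 4.4 The lower bound

We are now ready to prove the main result.

**Theorem 4** *For every $\varepsilon\in(0,1)$ there are constants $\gamma,c_0>0$ such that, for every sufficiently large $n$ divisible by six, there are polynomials $f_0$ and $f_1$ in $n$ variables with the following properties.*

(a) *They have degrees 6 and 44, respectively, they have $O(n)$ monomials, and they satisfy the bounds of Theorem 2.*

(b) *Every $\gamma$-model of $f_0$ or of $f_1$ has order at least $\exp(c_0n^{2/5})$.*

Proof. With $\Lambda$ as in (4.3), put

$$C_0\equiv\frac{1+C_1}2,\qquad\eta\equiv\frac1{8C_0\Lambda},\qquad t\equiv\theta\equiv\frac{\eta^2}{80}.$$

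Then $t^{10}\Delta$ is a positive constant times $\Delta^{1/21}/(\log\Delta)^{20}$. Fix $\Delta$ so large that $t^{10}\Delta\ge C_2$. All these parameters, as well as $\delta$, now depend only on $\varepsilon$. The polynomials (4.3) satisfy (a). Let $f$ be either of them, and let $\widetilde{\mathbf E}$ be given by Theorem 3.

For $a,b\in\mathbf B$, define points of $Q$ by

$$x(a)\equiv(y(a),a),\qquad y_j(a)\equiv-\eta\,\mathrm{sgn}\,G_j(a),\qquad x^\circ(b)\equiv(0,b).$$

Since $T(x^\circ(b))=0$ and $\nabla T(x^\circ(b))=(G(b),0)$, we have

$$D_f(x(a),x^\circ(b))=C_0\|x(a)-x^\circ(b)\|^2+\frac1\Lambda\,y(a)^\top(G(a)-G(b))-\frac1\Delta\sum_eZ_e(a,b).\tag{4.6}$$

For $f=f_0$, the function $Z_e$ equals $\frac12C_1\|x_e(a)-x^\circ_e(b)\|^2$. For $f=f_1$, it equals this expression minus $D_{\|\cdot\|^{44}}(x_e(a),x_e^\circ(b))$. In both cases $Z_e\ge0$.

Each $Z_e$ depends on at most $10\Delta$ coordinates of $(a,b)$, and it keeps this property and its sign when noise is applied. It is then the square of a function of degree at most $10\Delta\le2k$. Hence $\widetilde{\mathbf E}_\theta[Z_e]\ge0$. Note also that the whole of (4.6) has degree at most $10\Delta$.

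We estimate the other two terms. By Theorem 3 (a),

$$\widetilde{\mathbf E}_\theta[(a_i-b_i)^2]=2-2e^{-2\theta}(1-2t)\le8t,$$

and therefore

$$\widetilde{\mathbf E}_\theta\big[\|x(a)-x^\circ(b)\|^2\big]\le(\eta^2+40t)m=\frac32\eta^2m.\tag{4.7}$$

Let $j$ be a regular star. For uniform $a$, the $\chi_{(j,l)}(a)$ are independent uniform signs. Thus $\mathbf EG_j^2=1$ and $\mathbf EG_j^4\le3$, and Hölder's inequality gives $\mathbf E|G_j|\ge1/2$. By (C2),

$$\widetilde{\mathbf E}_\theta[y_j(a)G_j(a)]\le-\eta/2.$$

Noise multiplies the $\chi_{(j,l)}$ by independent, identically distributed signs. Hence $P_\theta(\mathrm{sgn}\,G_j)$ is a symmetric function of them, and so has the form $\varphi(G_j)$ with $|\varphi|\le1$. Moreover, $P_\theta G_j=e^{-5\theta}G_j$. Theorem 3 (b) now gives

$$|\widetilde{\mathbf E}_\theta[y_j(a)G_j(b)]|\le\eta/8.$$

By (C2) and (3.2), each of the at most $25\Delta^2$ irregular stars contributes at most $2\eta\sqrt\Delta$. It follows that, for large $m$,

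$$\frac1\Lambda\,\widetilde{\mathbf E}_\theta\big[y(a)^\top(G(a)-G(b))\big]\le-\frac{\eta m}{4\Lambda}=-2C_0\eta^2m.\tag{4.8}$$

Combining (4.6)–(4.8), we obtain

$$\widetilde{\mathbf E}_\theta[D_f(x(a),x^\circ(b))]\le-\frac{C_0\eta^2m}2\le-\frac{\eta^2m}4.$$

Set $\gamma\equiv\eta^2/100$ and $M(a,b)\equiv D_f(x(a),x^\circ(b))+2\gamma n$. Then $\widetilde{\mathbf E}_\theta[M]\le-\eta^2m/8$. By Theorem 2, $M\le C_3m$ for an absolute constant $C_3$.

Suppose that $f$ has a $\gamma$-model of order $r_0$, and put $r=r_0+2n+2$. Proposition 1 with $\kappa=C_3m$ and Theorem 1 give $\widetilde{\mathbf E}_\theta[M]\ge-3C_3mr^5\epsilon_k$. Therefore

$$(r_0+2n+2)^5\ge\frac{\eta^2}{24C_3}\exp\left(\frac{\theta^{3/2}k^{2/5}}{10}\right).$$

Since $k=\lfloor\delta n/24\rfloor$, this proves (b). □

## 5 Consequences for the nonlinear SDP

We first place these examples in the setting of [21]. For $f_0$, consider

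$$\begin{array}{ll}\text{minimize}&\tau-c^\top x,\\ \text{subject to}&X(x,\tau)\equiv\mathrm{Diag}\big(1-x_1,\,1+x_1,\dots,1-x_n,\,1+x_n,\ \tau-f_0(x)\big)\succeq0.\end{array}\tag{5.1}$$

The function $X$ is concave on $\Omega$, and its partial derivatives are linearly independent. For each barrier parameter $\mu>0$, let $x$ minimize $f_0(x)-c^\top x-\mu\sum_i\log(1-x_i^2)$ and put $\tau=f_0(x)+\mu$. With the multiplier $\mu X^{-1}$, this is a shifted perturbed KKT point in the sense of [21].

Thus (5.1) satisfies all the assumptions of [21, Theorem 4]. The same is true of (1.2) with $f=f_1$, whose constraints are affine. In (5.1), only one entry of $X$ is nonlinear.

**Remark 1** *Suppose that a linear SDP relaxation of the feasible set of (5.1) returns the optimal value within $\gamma n$ for every $c$. Taking $c=\nabla f_0(x)$ shows that it satisfies (M2), so Theorem 4 applies to it. In particular, a moment relaxation of order $q$ has size $n^{O(q)}$, and so it needs $q$ at least a constant times $n^{2/5}/\log n$. The requirement that one model serve every $c$ is essential, since a single instance has a trivial model once its solution is known.*

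**Remark 2** *The map that sends $x$ to the projection of $x-\nabla f_0(x)+c$ onto $Q$ is a contraction with factor $\varepsilon$, and it is evaluated in $O(n)$ operations. Its fixed point solves (5.1). The lower bound therefore reflects the cost of the linear SDP formulation, not the difficulty of the problem.*

**Remark 3** *After an upper bound is imposed on $\tau$, the feasible set of (5.1) has an exact LMI description by [10]. Theorem 4 shows that the descriptions provided by [10, 18] cannot have polynomial size in general. In the other direction, the tangent planes of $f_0$ or $f_1$ on a sufficiently fine grid of fixed spacing give a $\gamma$-model of order $\exp(O(n))$.*

Some restriction on the degree is necessary, as the following simple observation shows.

**Proposition 3** *A polynomial of degree at most three that is convex on $Q$ has a $0$-model of order $4n+3$.*

Proof. Since $\nabla^2f$ is affine, Taylor's formula gives

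$$D_f(x,x')=(x-x')^\top\Big(\frac16\nabla^2f(x)+\frac13\nabla^2f(x')\Big)(x-x').$$

Put $\hat x\equiv(1,x)$ and $K(x)\equiv[x,-I]^\top\nabla^2f(x)[x,-I]$, which is positive semidefinite on $Q$. Then

$$D_f(x,x')=\frac16\langle K(x),\hat x'\hat x'^\top\rangle+\frac13\langle\hat x\hat x^\top,K(x')\rangle.$$

Consider the pairs $(x,\tau)$ with $x\in Q$ for which there are $s\ge0$ and $Y_1,Y_2\succeq0$ such that

$$\tau-f(x')-\nabla f(x')^\top(x-x')=s+\langle Y_1,\hat x'\hat x'^\top\rangle+\langle Y_2,K(x')\rangle\quad\text{for all }x'\in Q.$$

These equations define an affine subspace. The formula for $D_f$ gives (M1), and the choice $x'=x$ gives (M2). □

## 6 Concluding remarks

We have shown that sparse, well-conditioned convex polynomials of fixed degree can require linear SDP models of order $\exp(c_0n^{2/5})$, even at a fixed relative accuracy. Thus the problems covered by the convergence conditions of [21] cannot all be given linear SDP formulations of polynomial size, even when $X$ is diagonal.

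Three questions remain open. The first is whether the exponent $2/5$ can be raised to $1$, which would match Remark 3. The second concerns the degree: on a box, degrees four and five are not settled here, and for global convexity we have not tried to minimize the degree 44. The third is to replace the random choice in Lemma 2 by an explicit construction.
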